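# Convergence of the Doubly Stochastic Riemannian Eigensolver via a Trace Identity and LU Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

DSRG-EIGS computes a top eigenspace by sampling both the matrix and the columns of the iterate. The main theorem of Xu et al. (2016) asserts that its expected error is $O(1/t)$ from every warm start, for step sizes $c/t$ with $c>2/\tau$, where $\tau$ is the eigen-gap. A $2\times2$ example shows that this is false as stated. We prove the same conclusion outside a set of starting points of measure zero, assuming only $c>1/\tau$ and no warm start. One short trace computation replaces the three original lemmas. An LU factorization then controls the iterates that leave the warm region, which those lemmas do not cover.

## 1. Introduction

Stochastic eigensolvers are useful when a matrix is too large to be read at every step. Their analysis must deal with non-convexity, since every invariant subspace is a stationary point. For DSRG-EIGS, Xu et al. (2016, Theorem 4.2) state the following guarantee on $\Theta_t=1-\mathbb E\cos^2\langle X_t,V\rangle$, where $X_t$ is the iterate and $V$ spans the target.

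> **Claim.** If $\tau>0$, $\alpha_t=c/t$ with $c>2/\tau$, and $\cos^2\langle X_s,V\rangle\ge1/2$, then $\Theta_t=O(1/t)$.

Their Lemmas 4.4–4.6 follow the largest principal angle through an auxiliary iterate, with third-order remainders. The first of these lemmas requires $\cos^2\langle X_t,V\rangle\ge1/2$ at the current time $t$, whereas the Claim provides it only at time $s$. The difference matters: the Claim is false, so **it cannot be proved at its literal strength**.

We prove it for almost every $X_s$, with the expectation still taken over all samples. The proof has two parts. The first does the work of Lemmas 4.4–4.6 in a few lines, with no auxiliary iterate, eigenvalue perturbation or unspecified remainder. This is the simplification. The second part is longer and has no counterpart among those lemmas. It shows that the expected number of iterates outside the warm region is finite. Our comparisons refer to the main text of Xu et al.; we have not consulted their supplement.

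Sections 2 and 3 set up the notation and the algorithm. Section 4 states the results, Section 5 gives the counterexample, and Sections 6 and 7 discuss earlier work and limitations. Complete proofs follow the references.

## 2. Preliminaries

### 2.1. Matrix Eigen-decomposition

Let $A\in\mathbb R^{n\times n}$ be symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Fix $q<n$ with $\tau=\lambda_q-\lambda_{q+1}>0$. The columns of $V$ are the top $q$ orthonormal eigenvectors, and those of $V_\perp$ are the others.

The Stiefel manifold $\mathcal M=\{X\in\mathbb R^{n\times q}:X^\top X=I\}$ is compact, connected and real analytic. Let $\mu$ be its uniform probability measure. For $X\in\mathcal M$, put
$$\cos\langle X,V\rangle=\sigma_{\min}(V^\top X),\qquad \phi(X)=\|V_\perp^\top X\|_F^2 .$$
Since $\phi$ is the sum of the squared sines of the principal angles,
$$1-\cos^2\langle X,V\rangle\le\phi(X)\le q\,(1-\cos^2\langle X,V\rangle).$$
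We call $X$ *far* if $\cos^2\langle X,V\rangle<1/2$.

### 2.2. Riemannian Gradient

The Riemannian gradient of $\frac12\mathrm{tr}(X^\top AX)$ is $(I-XX^\top)AX$. If $X^\top G=0$, the skew matrix $S=GX^\top-XG^\top$ satisfies $SX=G$ and $\|S\|_F=\sqrt2\|G\|_F$. The Cayley retraction of $\alpha G$ at $X$ is $Q(\alpha S)X$, where $Q(S)=(I-S/2)^{-1}(I+S/2)$.

## 3. Doubly Stochastic Riemannian Gradient

### 3.1. Sampling over Data and Coordinates

A sample $\omega$ consists of a block of $A$ and an independently chosen column block of $X$. It takes finitely many values, with probabilities $p_\omega$. Let $A_\omega$ and $Y_\omega$ be the two blocks, padded with zeros and divided by their respective probabilities. The stochastic gradient $G_\omega(X)=(I-XX^\top)A_\omega Y_\omega$ is polynomial in $X$, and on $\mathcal M$ it satisfies
$$X^\top G_\omega(X)=0,\qquad \sum_\omega p_\omega G_\omega(X)=(I-XX^\top)AX. \tag{1}$$
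With $S_\omega=G_\omega X^\top-XG_\omega^\top$ and independent samples $\omega_t$, DSRG-EIGS is
$$X_{t+1}=F_{\alpha_t,\omega_t}(X_t),\qquad F_{\alpha,\omega}(X)=Q(\alpha S_\omega(X))X .$$
Our proofs use no other property of $G_\omega$. We may therefore change basis and assume $A=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$.

### 3.2. The Update as a Matrix Product

Let $\bar S=\sum_\omega p_\omega S_\omega$ and $C_\omega=S_\omega-\bar S$, so that $\sum_\omega p_\omega C_\omega\equiv0$. Define
$$B_{\alpha,\omega}(X)=Q(\alpha S_\omega)\,\bigl(I+\alpha(A-\bar S)\bigr).$$
By (1), $(A-\bar S)X=XX^\top AX$. Hence
$$B_{\alpha,\omega}X=F_{\alpha,\omega}(X)(I+\alpha X^\top AX),\qquad B_{\alpha,\omega}=I+\alpha(A+C_\omega)+O(\alpha^2). \tag{2}$$
Thus a small step multiplies the column span of $X$ by $B_{\alpha,\omega}(X)$. By smoothness and compactness, expansions in $\alpha$ are uniform on $\mathcal M$ and may be differentiated in $X$.

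## 4. Theoretical Analysis

Throughout, $\alpha_t=c/t$ and $a=c\tau>1$. The algorithm starts at time $s\ge1$. We write
$$\sigma^2=\max_{X\in\mathcal M}\mathbb E\|G_\omega(X)\|_F^2,\qquad \nu=\sum_{t\ge s}\mathbb P(X_t\text{ is far}).$$

### 4.1. Local Convergence

The first result bounds the error in terms of the expected number $\nu$ of far iterates.

**Theorem 1.** *Let $s\ge a$, and let $X_s$ be independent of $\omega_s,\omega_{s+1},\dots$. For all $t\ge s$,*
$$\Theta_t\le\mathbb E\phi(X_t)\le\mathbb E\phi(X_s)\Bigl(\frac st\Bigr)^a+\Bigl(\frac{3c^2\sigma^2}{a-1}+2aq\nu\Bigr)\frac1t .$$

The situation covered by the original Lemma 4.4 is $\nu=0$. The bound then has the shape of the original Theorem 4.3, with Frobenius norms in place of spectral norms. Specifically, $\mathbb E\phi(X_s)\le q\Theta_s$, and $\sigma^2\le w\,\mathbb E\|A_\omega\|_2^2\,\mathbb E\|Y_\omega\|_2^2$, where $w$ is the largest width of a column block. Also $\sigma^2\le\mathbb E\|A_\omega\|_F^2\,\mathbb E\|Y_\omega\|_2^2$, which is the quantity minimized by the importance sampling of Xu et al.

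### 4.2. Global Convergence

**Theorem 2 (main theorem).** *Let $c>1/\tau$ and $s\ge1$. For $\mu$-almost every starting point $X_s$, we have $\nu<\infty$ and $\Theta_t=O(1/t)$. The implied constant may depend on $s$ and $X_s$.*

In particular, the orthonormalized Gaussian initialization used by Xu et al. produces such a point with probability one.

There is also a statement for every warm start. Define
$$W_{k,\omega}=\sum_{j\ge k}\alpha_j\bigl(\mathbf 1[\omega_j=\omega]-p_\omega\bigr),\qquad \mathcal E_m=\{|W_{k,\omega}|\le k^{-1/3}\text{ for all }k\ge m\text{ and all }\omega\}.$$
Since $\sum_{j\ge k}\alpha_j^2\le2c^2/k$, the series converge almost surely, and Hoeffding's inequality gives $\mathbb P(|W_{k,\omega}|>k^{-1/3})\le2e^{-k^{1/3}/c^2}$. Hence $\mathbb P(\mathcal E_m^c)$ decays faster than every power of $m$.

**Theorem 3.** *If $s$ is large enough, then for every $X_s$ with $\cos^2\langle X_s,V\rangle\ge1/2$,*
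$$1-\mathbb E[\cos^2\langle X_t,V\rangle\mid\mathcal E_s]=O(1/t).$$

The theorems rest on three lemmas. Theorem 1 needs only the first.

**Lemma 4.** *For all $X\in\mathcal M$ and $\alpha>0$,*
$$\mathbb E\,\phi(F_{\alpha,\omega}(X))\le\bigl(1-2\alpha\tau\cos^2\langle X,V\rangle\bigr)\phi(X)+3\alpha^2\sigma^2 .$$

In the other two, a sample path in $\mathcal E_m$ is fixed and $t\ge m$. We put $\gamma=1/9$ and $T=\sum_{m\le k<t}\alpha_k$, so that $e^{-\tau T}\le(m/t)^a$. Implied constants, and the meaning of "$m$ large", are uniform in the times, the path and the starting point.

**Lemma 5.** *Let $D$ be a fixed real diagonal matrix with nonincreasing entries. Suppose that, for $k\ge m$,*
$$J_k=I+\alpha_k\bigl(D+N_k(\omega_k)\bigr)+O(k^{-1-\gamma}),$$
*where $\sum_\omega p_\omega N_k(\omega)=0$, $N_k(\omega)=O(k^\gamma)$ and $N_{k+1}(\omega)-N_k(\omega)=O(k^{\gamma-1})$. Then for $m$ large,*
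$$J_{t-1}\cdots J_m=L\,e^{TD}\,U,$$
*where $L$ is lower triangular, $U$ is unit upper triangular, and both are $I+O(m^{-\gamma})$.*

**Lemma 6.** *For $m$ large, $\mu\{X_m: X_t\text{ is far}\}=O((m/t)^a)$.*

## 5. Counterexample

Take $A=\mathrm{diag}(1,0)$, $q=1$ and a single block. Then $\tau=1$ and the algorithm is deterministic. At $X=(\cos\psi,\sin\psi)^\top$, the gradient is $-\frac12\sin2\psi\,(-\sin\psi,\cos\psi)^\top$. The Cayley step is therefore the rotation
$$\psi\mapsto\psi-2\arctan\bigl(\tfrac\alpha4\sin2\psi\bigr).$$
Start at any time $s\ge1$ from any $\psi\in(0,\pi/4]$, and choose
$$c=\frac{4s\tan(\pi/4+\psi/2)}{\sin2\psi}>4 .$$
All hypotheses of the Claim hold. The first step sends $\psi$ to $-\pi/2$, where the gradient vanishes. Thus $\Theta_t=1$ for all $t>s$, contradicting both Theorem 4.2 and Theorem 4.3 of Xu et al.

Every $c\ge4(1+\sqrt2)s$ arises from some $\psi$, so raising the threshold on $c$ does not help. The exceptional set in Theorem 2 cannot be removed.

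## 6. Related Work

Balsubramani et al. (2013) proved an $O(1/t)$ rate for the Oja and Krasulina updates with $q=1$, conditionally on a good event. Theorem 3 has that form. The potential $\phi$ is standard (Shamir, 2016; Xu & Ke, 2016). The closest predecessor of Lemma 4 is the one-step inequality of Tang (2019) for the matrix Krasulina method on low-rank data. The induction behind Theorem 1 is classical (Chung, 1954).

Global analyses of Oja's method (Jain et al., 2016; Allen-Zhu & Li, 2017; Pham et al., 2026) apply a product of random matrices to an independent random start and use anti-concentration. We follow this outline. However, the factors in (2) depend on the iterate, so independence is lost. A Jacobian estimate takes its place in Lemma 6.

Lemma 5 is a version of the discrete Levinson theorem (Benzaid & Lutz, 1987), combined with the $I+Q$ transformation of Harris & Lutz (1974). We prove it directly, with the triangular conjugation familiar from convergence proofs for the LR and QR algorithms (Wilkinson, 1965). Averaging over an expanding triangular group is borrowed from homogeneous dynamics, where it is associated with Margulis.

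Qiu et al. (2026) use a pathwise change of variables based on noise tails to prove saddle avoidance from almost every start. Their avoidance theorem is qualitative, whereas Theorem 2 needs a rate. Muşat & Boumal (2026) use analyticity to pull back null sets through large steps, as we do.

## 7. Conclusion

The $O(1/t)$ rate claimed for DSRG-EIGS fails at some warm starts. It holds at almost every start, warm or not, once $c>1/\tau$. Two limitations remain. We have no explicit bound on $\nu$. We also do not know whether the conditioning in Theorem 3 can be removed for large $s$.

## Supplementary Material

### A. Proof of Lemma 4

Let $\Pi=V_\perp V_\perp^\top$ and $\Delta=F_{\alpha,\omega}(X)-X$. The Cayley formula reads $\Delta=\alpha G+\frac\alpha2S\Delta$. Since $S$ is skew, pairing with $\Delta$ gives $\|\Delta\|_F\le\alpha\|G\|_F$. Therefore
$$\begin{aligned}\phi(X+\Delta)-\phi(X)&=2\alpha\,\mathrm{tr}(X^\top\Pi G)+\alpha\,\mathrm{tr}(X^\top\Pi S\Delta)+\|\Pi\Delta\|_F^2\\&\le2\alpha\,\mathrm{tr}(X^\top\Pi G)+(\sqrt2+1)\alpha^2\|G\|_F^2 .\end{aligned}$$
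The projector $P=XX^\top$ satisfies $P_{jj}=\sum_iP_{ij}^2$. By (1),
$$\mathbb E\,\mathrm{tr}(X^\top\Pi G)=\mathrm{tr}\bigl(\Pi(I-P)AP\bigr)=\sum_{j>q}\sum_i(\lambda_j-\lambda_i)P_{ij}^2 .$$
The terms with $i>q$ cancel in pairs. The remaining terms sum to at most
$$-\tau\|V^\top XX^\top V_\perp\|_F^2\le-\tau\cos^2\langle X,V\rangle\,\phi(X).\qquad\blacksquare$$

### B. Proof of Theorem 1

Put $e_t=\mathbb E\phi(X_t)$ and $\pi_t=\mathbb P(X_t\text{ is far})$. Lemma 4 and $\phi\le q$ give
$$e_{t+1}\le\Bigl(1-\frac at\Bigr)e_t+\frac{3c^2\sigma^2}{t^2}+\frac{aq\pi_t}t. \tag{3}$$
Let $K_t=3c^2\sigma^2/(a-1)+2aq\sum_{s\le k<t}\pi_k$. We show by induction that $e_t\le e_s(s/t)^a+K_t/t$. This is clear for $t=s$. The inductive step follows from (3), because $0\le1-a/t\le(t/(t+1))^a$ and
$$\Bigl(1-\frac at\Bigr)\frac{K_t}t+\frac{(a-1)K_t}{t^2}+\frac{aq\pi_t}t=\frac{(t-1)K_t}{t^2}+\frac{aq\pi_t}t\le\frac{K_{t+1}}{t+1}.\qquad\blacksquare$$

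### C. Proof of Lemma 5

We first make the perturbations summable. Let $R_k=\sum_\omega W_{k,\omega}N_k(\omega)=O(k^{-2\gamma})$. The definition of $W$ and the hypotheses on $N_k$ give
$$R_k-R_{k+1}=\alpha_kN_k(\omega_k)+O(k^{-1-2\gamma}).$$
Since $J_k-I=O(k^{\gamma-1})$,
$$(I+R_{k+1})J_k=I+\alpha_kD+R_k+O(k^{-1-\gamma})=(I+E_k)\,e^{\alpha_kD}(I+R_k)$$
with $E_k=O(k^{-1-\gamma})$. By telescoping, $J_{t-1}\cdots J_m$ is a product of factors $(I+E)e^{\alpha D}$ with $\alpha\ge0$, $\sum\alpha=T$ and $\sum\|E\|=O(m^{-\gamma})$. The end factors $(I+R_t)^{-1}$ and $I+R_m$ are included, with $\alpha=0$.

We now absorb these factors one at a time. Suppose a partial product equals $Le^{rD}U$ with $\|L-I\|_F\le1/4$, and multiply it on the left by $(I+E)e^{\alpha D}$. Because $D$ is nonincreasing, $\tilde L=e^{\alpha D}Le^{-\alpha D}$ satisfies $\|\tilde L-I\|_F\le\|L-I\|_F$.

On the ball $\|M-I\|_F\le1/2$ all leading principal minors are nonzero, so LU factorization is smooth and Lipschitz there. Hence $(I+E)\tilde L=L'U'$ with $L'=\tilde L+O(\|E\|)$ and $U'=I+O(\|E\|)$. With $r'=r+\alpha$, the new product is
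$$L'\,e^{r'D}\,\bigl(e^{-r'D}U'e^{r'D}\bigr)U .$$
The conjugation in parentheses enlarges no entry of $U'-I$. So each factor increases $\|L-I\|_F$ by $O(\|E\|)$ and multiplies $U$ by $I+O(\|E\|)$. For $m$ large, the condition $\|L-I\|_F\le1/4$ persists, and the lemma follows. $\blacksquare$

### D. Proof of Lemma 6

For an invertible matrix $Z$ and $x\in\mathcal M$, let $Z\cdot x$ be the Gram–Schmidt orthonormalization of $Zx$. This is a smooth group action. Let $\mathfrak u$ be the space of strictly upper triangular $n\times n$ matrices, and give the group $\mathcal U=I+\mathfrak u$ Lebesgue measure.

**Step 1: factoring the iteration.** Fix $x$. For $Z\in\mathcal U$, start from $X_m=Z\cdot x$ and set
$$\Gamma_m=Z,\qquad\Gamma_{k+1}=B_{\alpha_k,\omega_k}(X_k)\,\Gamma_k .$$
By (2), $X_k$ and $\Gamma_kx$ have the same span. Since $X_{k+1}-X_k=O(1/k)$, Lemma 5 applies with $D=A$ and $N_k(\omega)=C_\omega(X_k)$. It gives
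$$\Gamma_t=L\,e^{TA}H,\qquad H=UZ\in\mathcal U, \tag{4}$$
with $\|L-I\|_2,\|U-I\|_2\le1/10$ for $m$ large. This is the LU factorization of $\Gamma_t$, so $L$ and $H$ are smooth in $Z$.

Let $\mathcal T=\{X:\cos\langle X,V\rangle\le10e^{-\tau T}\}$. If $H\cdot x\notin\mathcal T$, every $y$ in the span of $e^{TA}Hx$ satisfies $\|V_\perp^\top y\|\le\|V^\top y\|/10$, and hence $\|V_\perp^\top Ly\|\le\|V^\top Ly\|$. Thus
$$X_t\text{ is far}\ \Longrightarrow\ H\cdot x\in\mathcal T. \tag{5}$$

**Step 2: the map $Z\mapsto H$ nearly preserves volume.** Let $\delta$ denote differentiation with respect to $Z$ in a direction $\delta Z\in\mathfrak u$. Put
$$\theta_k=\delta\Gamma_k\,\Gamma_k^{-1},\qquad\Omega_k=k^{-\gamma}X_k^\top\delta X_k .$$
The matrix $\Omega_k$ is skew. Equality of the spans gives
$$\delta X_k=(I-X_kX_k^\top)\theta_kX_k+k^\gamma X_k\Omega_k. \tag{6}$$
Write $C=C_{\omega_k}(X_k)$, $G=G_{\omega_k}(X_k)$ and $[A,\theta]=A\theta-\theta A$. Differentiating the recursions for $\Gamma_k$ and $X_k$ gives, up to errors $O(k^{-2})(\|\theta_k\|+\|\delta X_k\|)$,
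$$\begin{aligned}\theta_{k+1}&=\theta_k+\alpha_k\bigl([A,\theta_k]+[C,\theta_k]+\delta C\bigr),\\X_{k+1}^\top\delta X_{k+1}&=X_k^\top\delta X_k+\alpha_k\bigl(G^\top\delta X_k-\delta X_k^\top G\bigr).\end{aligned}$$
The second line uses $X_k^\top\delta G=-\delta X_k^\top G$, which follows from (1). By (1) and (6), $G^\top\delta X_k=G^\top\theta_kX_k$. Multiplying the second line by $(k+1)^{-\gamma}$ therefore yields
$$\Omega_{k+1}=(1-\gamma/k)\,\Omega_k+O(k^{-1-\gamma})(\|\theta_k\|+\|\Omega_k\|).$$

Through (6), the differentiated recursions define a linear map $J_k$ on all pairs $(\theta,\Omega)$ with $\Omega$ skew. It has the form required by Lemma 5, with
$$D(\theta,\Omega)=\bigl([A,\theta],\,-\tfrac\gamma c\Omega\bigr),\qquad N_k(\omega)(\theta,\Omega)=\bigl([C_\omega(X_k),\theta]+dC_\omega(X_k)[\delta X],\ 0\bigr),$$
where $\delta X$ is given by (6). Indeed, $N_k$ has mean zero because $\sum_\omega p_\omega C_\omega\equiv0$. The two size conditions hold because $N_k(\omega)$ is a smooth function of $X_k$ plus $k^\gamma$ times another.

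The operator $D$ is diagonal, with entry $\lambda_i-\lambda_j$ at the coordinate $\theta_{ij}$. Its entries are nonnegative on $\mathfrak u$ and nonpositive elsewhere. We can thus order the coordinates so that $D$ is nonincreasing and those of $\mathfrak u$ come first.

Initially $\theta_m=\delta Z\,Z^{-1}\in\mathfrak u$. Also $\Omega_m=O(m^{-\gamma})\|\theta_m\|$, because $\delta X_m$ is the derivative of $(I+\varepsilon\theta_m)\cdot X_m$ at $\varepsilon=0$. Let $\theta^+$ denote the strictly upper triangular part of $\theta$, and let $D_+$ be the restriction of $D$ to $\mathfrak u$. Since the left factor in Lemma 5 is lower triangular, that lemma gives
$$\theta_t^+=\Lambda_1\,e^{TD_+}\Lambda_2\,(\delta Z\,Z^{-1}), \tag{7}$$
where $\Lambda_1,\Lambda_2=I+O(m^{-\gamma})$ are operators on $\mathfrak u$.

On the other hand, differentiating (4) gives
$$\theta_t=\delta L\,L^{-1}+Le^{TA}(\delta H\,H^{-1})e^{-TA}L^{-1}.$$
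The first term is lower triangular, so
$$\theta_t^+=\Lambda_3\,e^{TD_+}(\delta H\,H^{-1}), \tag{8}$$
where $\Lambda_3:Y\mapsto(LYL^{-1})^+$ is also $I+O(m^{-\gamma})$ on $\mathfrak u$.

Now compare determinants in (7) and (8). The factor $\det e^{TD_+}$ cancels, and right multiplication by an element of $\mathcal U$ has determinant one on $\mathfrak u$. So $Z\mapsto H$ has Jacobian $1+O(m^{-\gamma})\ge1/2$ everywhere.

The map is also proper, since $\|Z\|_2/2\le\|H\|_2\le2\|Z\|_2$. Hadamard's theorem states that a proper $C^1$ map $\mathbb R^d\to\mathbb R^d$ with nowhere vanishing Jacobian is a diffeomorphism (Gordon, 1972). In particular, $Z\mapsto H$ is injective.

**Step 3: averaging over $x$.** Let $\mathcal S=\{X_m:X_t\text{ is far}\}$ and $\mathcal U_r=\{Z\in\mathcal U:\|Z\|_2\le r\}$. Elements of the compact set $\mathcal U_4$ distort $\mu$ by a bounded factor. Fubini's theorem, (5) and Step 2 give, with $\lesssim$ hiding constants,
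$$\mu(\mathcal S)\lesssim\int\mathrm{vol}\{Z\in\mathcal U_2:Z\cdot x\in\mathcal S\}\,d\mu(x)\le2\int\mathrm{vol}\{H\in\mathcal U_4:H\cdot x\in\mathcal T\}\,d\mu(x)\lesssim\mu(\mathcal T).$$

It remains to check that $\mu\{\cos\langle X,V\rangle\le\varepsilon\}=O(\varepsilon)$. For each column $x_i$ of $X$, choose a unit vector $v_i\in\mathrm{span}\,V$ orthogonal to the other $q-1$ columns, as a measurable function of them. If $\|V^\top Xy\|\le\varepsilon$ for a unit vector $y$, pick $i$ with $|y_i|\ge q^{-1/2}$. Then
$$|v_i^\top x_i|=|v_i^\top Xy|/|y_i|\le\sqrt q\,\varepsilon .$$
Given the other columns, $x_i$ is uniform on the unit sphere of a space of dimension $n-q+1\ge2$ that contains $v_i$. So each of these $q$ events has probability $O(\varepsilon)$. Hence $\mu(\mathcal T)=O(e^{-\tau T})=O((m/t)^a)$. $\blacksquare$

### E. Proof of Theorem 2

The maps $F_{\alpha_k,\omega}$ are within $O(1/k)$ of the identity in $C^1$. So there are $s'\ge\max(s,a)$ and $\kappa>0$ such that, for $k\ge s'$, they are diffeomorphisms of $\mathcal M$ with Jacobian at least $e^{-\kappa/k}$.

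Draw $X_{s'}$ from $\mu$, independently of the samples. Given the samples, $X_m$ then has density at most $m^\kappa$. By Lemma 6, for $m$ large and $t\ge m$,
$$\mathbb P(X_t\text{ is far})\le\mathbb P(\mathcal E_m^c)+O(m^{\kappa+a}t^{-a}).$$
Take $m=\lceil t^\varepsilon\rceil$ with $0<\varepsilon<(a-1)/(\kappa+a)$. Both terms are then summable in $t$. Consequently,
$$\sum_{t\ge s'}\mathbb P(X_t\text{ is far}\mid X_{s'}=x)<\infty$$
for all $x$ outside a null set $\mathcal N$.

We next pull $\mathcal N$ back to time $s$. Each $F_{\alpha,\omega}$ is homotopic to the identity of the closed manifold $\mathcal M$, by letting $\alpha\to0$, and is therefore onto. By Sard's theorem its Jacobian does not vanish identically. By analyticity it vanishes only on a null set. Elsewhere the map is a local diffeomorphism, so preimages of null sets are null.

There are finitely many sample sequences between times $s$ and $s'$. Hence, for almost every $X_s$, none of the finitely many possible values of $X_{s'}$ lies in $\mathcal N$. For such $X_s$ we have $\nu<\infty$, and Theorem 1, applied from time $s'$, gives $\Theta_t=O(1/t)$. $\blacksquare$

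### F. Proof of Theorem 3

On $\mathcal E_s$, apply (5) with $m=s$, $x=X_s$ and $Z=I$. Here $\|H-I\|_2\le1/10$, so
$$\cos\langle H\cdot x,V\rangle\ge(2^{-1/2}-0.1)/1.1>1/2 .$$
For $t\ge20s$ we have $10e^{-\tau T}\le1/2$, so $X_t$ is not far.

Let $\chi_t$ be the indicator that none of $X_{20s},\dots,X_t$ is far. Then $\chi_t$ is determined by the samples before time $t$, and $\mathbf 1_{\mathcal E_s}\le\chi_{t+1}\le\chi_t$. By Lemma 4, $e_t=\mathbb E[\chi_t\phi(X_t)]$ satisfies (3) without its last term. The induction in Section B gives $e_t=O(1/t)$. Dividing by $\mathbb P(\mathcal E_s)>0$ finishes the proof. $\blacksquare$
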